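\documentclass{article}

\usepackage{amsmath,amsfonts,amssymb,amsthm}
\usepackage[margin=1.3in]{geometry}
\usepackage{paralist}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}

\renewcommand{\le}{\leqslant}
\renewcommand{\ge}{\geqslant}
\newcommand{\real}{\mathbb{R}}
\newcommand{\e}{\mathbb{E}}
\newcommand{\dnorm}{\mathcal{N}}
\newcommand{\rd}{\,\mathrm{d}}
\newcommand{\eps}{\varepsilon}

\title{Limits on scoring confidence intervals for the mean}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This article asks how well a loss function can reward the calibration of a
confidence interval. Owen (2025) found no satisfactory way to score bootstrap
$t$ intervals and assumed that there is no consistent score. We test a score by
letting a method tune its two endpoints, in units of its own length, to minimize
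the expected score. Our scores depend on the interval and the true mean, have
polynomial growth, and are continuous apart from fixed penalties for a miss.
Every nonconstant such score fails on one-sided coverage. For each $n\ge2$ and
small $\eps>0$ there are a Gaussian distribution and a randomized, exact,
equal-tailed interval for which tuning drives a one-sided miss probability below
$\eps$ or above $1/4-\eps$. For scores of sublinear growth the same happens to
Student's interval, at large $n$, on average over a finite set of test
distributions. At a nominal level $\alpha\ge3/4$, no such score can therefore
guarantee one-sided errors smaller than $(1-\alpha)/2$. That bound is sharp. It
is attained by a logarithmic score, for which tuning yields two-sided coverage
exactly $\alpha$ in continuous problems. That score is unique up to a multiple and
a term that depends only on the error of the midpoint.
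\end{abstract}

\section{Introduction}

This article concerns the problem of ranking approximate confidence intervals
(ACIs) for a mean by a single number. \cite{owen:2025} introduced a bootstrap $t$
with Beta$(1/2,3/2)$ weights and compared it with ten other ACIs. The longer
intervals mostly covered more often, and he searched for a score that could settle
the comparison. A natural candidate is the interval score of \cite{wink:1972}. For
ten exponential observations it preferred the Bayesian bootstrap $t$, whose
nominal 95\% intervals covered the mean only 89\% of the time. Owen adopted the
working assumption that confidence intervals have no consistent score.
\cite{hofe:held:2022} had earlier left open how to define and prove propriety for
frequentist intervals.

A consistent score is one that cannot be gamed, and there is a simple way to try
gaming a score for ACIs. The author of a method can move each endpoint by a fixed
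multiple of the interval's length, and choose the two multiples to do well on the
test problems. If that tuning ruins the calibration of a good method, then the
score is rewarding the wrong thing. This test makes sense even though useful exact
nonparametric intervals do not exist \citep{baha:sava:1956}, because it only
involves coverage on the test problems.

Our main result is a lower bound. It applies to every nonconstant score that
depends on the interval and the true mean, grows at most polynomially, and is
continuous apart from fixed penalties for a miss. For any such score and any
$n\ge2$, we construct a randomized interval for a Gaussian mean that misses
exactly 2.5\% of the time on each side. After tuning, one of its two miss
probabilities is either nearly zero or at least about $1/4$. One-sided coverage is
what second order accurate methods, such as the beta bootstrap $t$, are designed to
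get right. No score in this class protects it reliably.

This is the opposite of what happens for prediction intervals, where the Winkler
score elicits both tail probabilities exactly. The difference is that the length of
a confidence interval is random, and the same tuning constants must serve for all
of its lengths.

The bound cannot be improved. We give a score with no free tradeoff parameter for
which tuning produces the nominal two-sided coverage, for any method and any $n$,
apart from the usual allowance for atoms. Each one-sided miss probability then lies
between 0 and 5\%. By our test, Owen's assumption is right for equal-tailed
coverage and too pessimistic for two-sided coverage.

The rest of the article is arranged this way. Section~\ref{sec:background} gives
our notation and reviews earlier work. Section~\ref{sec:onesided} states the lower
bound. Section~\ref{sec:log} presents the logarithmic score and shows that it
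attains the bound and is essentially unique. Section~\ref{sec:illustration} finds
the one-sided errors that the Winkler score encourages in ordinary problems, and
relates them to Owen's example. Section~\ref{sec:discussion} has conclusions. The
longer proofs are in Appendix~\ref{sec:proofs}.

\section{Background and notation}\label{sec:background}

The data $x_1,\dots,x_n$, for $n\ge2$, are IID from a distribution $F$ with mean
$\mu$ and variance $\sigma^2$. Their average is $\bar x$, and
$\hat\sigma^2=(1/n)\sum_{i=1}^n(x_i-\bar x)^2$. As in \cite{owen:2025}, $\alpha$
is the nominal coverage, such as $0.95$, and $\alpha_1=(1-\alpha)/2$.

A \emph{benchmark} is a finite list of distributions with positive weights that
sum to one. Probabilities and expectations are averaged over the benchmark. The
list may have just one member.

\subsection{Methods and their adjustments}

A \emph{method} turns the data, and perhaps some independent random numbers, into
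a finite interval $[L,U]$ with $L<U$ almost surely. It is equivariant if replacing
each $x_i$ by $a+bx_i$, for $b>0$, changes the interval to $[a+bL,a+bU]$.
Student's interval and the beta bootstrap $t$ are equivariant. The one-sided miss
probabilities are
$$
p_L=\Pr(\mu<L)\quad\text{and}\quad p_U=\Pr(\mu>U).
$$
We write
$$
w=U-L\quad\text{and}\quad u=\frac{\mu-L}{U-L}
$$
for the length of the interval and the relative position of $\mu$. We call a method
\emph{continuous} on a benchmark if $u$ has no atoms.

For constants $l<r$, the \emph{adjustment} $[l,r]$ replaces $[L,U]$ by
\begin{align}\label{eq:adjust}
[L+lw,\ L+rw].
\end{align}
These are all of the equivariant maps from intervals to intervals. After
adjustment, $p_L=\Pr(u<l)$ and $p_U=\Pr(u>r)$. A continuous method therefore
always has an adjustment with $p_L=p_U=\alpha_1$. The question is whether a score
will choose it. A \emph{stretch} is an adjustment that keeps the midpoint fixed.
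The adjustments of Student's interval are the intervals
\begin{align}\label{eq:ttype}
[\bar x+l\hat\sigma,\ \bar x+r\hat\sigma],\quad l<r.
\end{align}

\subsection{Scores}

A \emph{score} is a loss of the form
\begin{align}\label{eq:score}
S=S_0(L-\mu,U-\mu)+\lambda_L1\{\mu<L\}+\lambda_U1\{\mu>U\},
\end{align}
where $\lambda_L,\lambda_U\in\real$ and $S_0(A,B)$ is continuous on $A<B$, with
\begin{align}\label{eq:growth}
|S_0(A,B)|\le c_0\bigl(1+|A|+|B|\bigr)^q\bigl(1+|\log(B-A)|\bigr)^{c_0}
\end{align}
for some $c_0,q\in(0,\infty)$. We say that $S$ has order $q$. We do not assume that
$S$ is convex, monotone, symmetric or scale invariant. The \emph{risk} of a method
is $\e(S)$, and $R(l,r)$ is the risk after adjustment~\eqref{eq:adjust}.

This class includes a multiple of the length minus the coverage indicator. It still
does if the length is replaced by its square or by a bounded continuous function of
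it. It also includes the Winkler score
\begin{align}\label{eq:winkler}
W=U-L+\frac{(L-\mu)_+}{\alpha_1}+\frac{(\mu-U)_+}{\alpha_1},
\end{align}
which has order $1$.

\subsection{Earlier work}

\cite{case:hwan:robe:1993} show that a loss linear in length and coverage can behave
paradoxically, and they repair it with a nonlinear function of the length.
\cite{rice:ye:2022} give losses whose Bayes rules are familiar credible intervals.
\cite{gnei:raft:2007} suggest using~\eqref{eq:winkler} for interval estimates, and
\cite{hofe:held:2022} do so for a binomial proportion.

The closest negative results are about prediction intervals. \cite{breh:gnei:2021}
and \cite{fiss:etal:2021} show that the shortest interval is not elicitable over
rich classes of distributions. The latter paper also treats intervals with a
specified midpoint or endpoint. In that setting the equal-tailed interval \emph{is}
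elicitable, so those results do not give our lower bound. We know of no earlier
bound on the coverage errors that an arbitrary score must allow.

The score in Section~\ref{sec:log} is built from a known one. It is the logarithmic
quantile score that \cite{nold:zieg:2017} use for value at risk, applied to the
distance from $\mu$ to the midpoint. \cite{poup:etal:2024} apply a quantile score
to the square of that distance in order to fit prediction intervals. What we add is
that the logarithm is the only choice that calibrates random lengths, and that it
attains the lower bound.

\section{One-sided coverage}\label{sec:onesided}

Fix $0<\eps\le\beta<1/4$. We call an adjustment \emph{balanced} if $p_L$ and $p_U$
both lie in $[\eps,\beta]$. This can be a very weak requirement. For 95\% intervals
we could take $\eps=10^{-6}$ and $\beta=0.24$. A score fails even this requirement
when
\begin{align}\label{eq:fail}
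\inf_{l<r}R(l,r)\ <\ \inf\bigl\{R(l,r): [l,r]\text{ is balanced}\bigr\}.
\end{align}
Then every adjustment whose risk is close enough to the infimum is unbalanced.

\begin{theorem}\label{thm:lower}
Let $S$ be a nonconstant score of order $q$, and let $0<\eps\le\beta<1/4$.
\begin{compactenum}[\rm(a)]
\item For every $n\ge2$ there are a Gaussian distribution $F$ and a randomized
equivariant method, continuous under $F$, for which \eqref{eq:fail} holds.
\item If $q<2$, then part {\rm(a)} also holds with $F$ a mixture of two Gaussians
that has variance $1$.
\item If $q<1$, then for every large enough $n$ there is a benchmark on which
\eqref{eq:fail} holds for the intervals~\eqref{eq:ttype}. Each of its members is a
mixture of two Gaussians.
\end{compactenum}
\end{theorem}
\begin{proof}
See Appendix~\ref{sec:proof:lower}.
\end{proof}

The method in part (a) has an adjustment with $p_L=p_U=\alpha_1$. By equivariance,
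that adjustment is an exact equal-tailed interval for every Gaussian distribution.
It has the same set of adjustments as the original method, so we may regard it as
the starting point that tuning spoils.

In parts (a) and (b), $n$ is fixed, so the score may depend on $n$. Part (b) shows
that, for $q<2$, it does not help to measure $L-\mu$ and $U-\mu$ in units of the
true $\sigma$, as \cite{owen:2025} does in several criteria. Part (c) moves the
difficulty from the method to the test distributions.

The proof rests on a tension between two needs. First, samples with total
probability below $\eps$ must not be able to take control of the tuning. This forces
any one adjustment to change the score by a bounded amount, whatever interval it is
applied to. An interval can be moved a distance of $M$ lengths in $O(\log M)$
bounded steps, by repeatedly doubling it, shifting it once, and halving it back. So
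the penalty for a distant miss can grow only logarithmically. Second, the score has
to tell the two sides apart. With a logarithmic penalty, distant misses reward a
longer interval but give almost no reward for moving it toward them. Distant misses
on one side can then use up the whole allowance for error, and leave none for the
other side.

\section{A logarithmic score}\label{sec:log}

Let $m=(L+U)/2$ and $h=(U-L)/2$, and write $\log_+(y)=\max(\log y,0)$. For
$0<\alpha<1$, define
\begin{align}\label{eq:logscore}
S_\alpha=\log h+\frac1{1-\alpha}\log_+\Bigl(\frac{|m-\mu|}h\Bigr).
\end{align}
The second term vanishes when the interval covers $\mu$. Otherwise it charges for
the factor by which the interval would have to be stretched to reach $\mu$. This is
a score of every order $q>0$. Rescaling a test distribution adds the same constant
to the risk of every equivariant method, so there is no need to divide by $\sigma$
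or by a power of $n$.

\subsection{Two-sided coverage}

\begin{theorem}\label{thm:log}
Take any benchmark and any method for which $S_\alpha$ is integrable. Let
$\rho(t)$ be the risk and $C(t)$ the coverage probability of the stretch
$m\pm e^th$. Then
\begin{align}\label{eq:regret}
\rho(t_2)-\rho(t_1)=\frac1{1-\alpha}\int_{t_1}^{t_2}\bigl(C(t)-\alpha\bigr)\rd t.
\end{align}
No stretch has lower risk than the method itself if and only if
$$
\Pr(L<\mu<U)\le\alpha\le\Pr(L\le\mu\le U).
$$
\end{theorem}
\begin{proof}
Let $Y=\log(|m-\mu|/h)\in[-\infty,\infty)$, so that $C(t)=\Pr(Y\le t)$. The score
of the stretch is $\log h+t+(Y-t)_+/(1-\alpha)$. This is Lipschitz in $t$, with
derivative $(1\{Y\le t\}-\alpha)/(1-\alpha)$ for $t\ne Y$. Integrating and taking
expectations gives~\eqref{eq:regret}. Because $C$ is nondecreasing, $\rho$ is
convex, and $t=0$ minimizes it if and only if $C(0-)\le\alpha\le C(0)$.
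\end{proof}

It follows that in any family of continuous methods that is closed under stretching,
a method with the smallest finite risk has coverage exactly $\alpha$.
Equation~\eqref{eq:regret} can also be applied to each test distribution
separately. It splits the risk into that of the best stretch and a nonnegative
penalty for miscalibration. Over-coverage on one test problem cannot cancel the
penalty for under-coverage on another.

For Gaussian data, Student's interval has the smallest risk of any equivariant
method with an integrable score. Such a method has $m=\bar x+a\hat\sigma$ and
$h=b\hat\sigma$, with $(a,b)$ independent of $(\bar x,\hat\sigma)$. The variable
$(\bar x-\mu)/\hat\sigma$ is symmetric and unimodal, so for each $b$ the choice
$a=0$ makes $|m-\mu|/h$ stochastically smallest. Theorem~\ref{thm:log} then selects
the $b$ with coverage $\alpha$.

\subsection{The lower bound is sharp}

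Fix $n\ge2$. Consider all benchmarks, and all continuous equivariant methods whose
adjustments have integrable scores. We say that a score \emph{supports one-sided
error $\delta$} if, in all of these cases, the infimum of $R(l,r)$ is unchanged by
the restriction
$$
|p_L-\alpha_1|\le\delta\quad\text{and}\quad|p_U-\alpha_1|\le\delta.
$$

\begin{corollary}\label{cor:sharp}
For $n\ge2$ and $3/4\le\alpha<1$, the smallest one-sided error supported by a
nonconstant score is $(1-\alpha)/2$. The score $S_\alpha$ attains it.
\end{corollary}
\begin{proof}
If $0\le\delta<\alpha_1$, apply Theorem~\ref{thm:lower}(a) with
$\eps=\alpha_1-\delta$ and $\beta=\alpha_1+\delta<1/4$. For $S_\alpha$,
Theorem~\ref{thm:log} lets us stretch any adjustment, without raising its risk, to
one with $p_L+p_U=2\alpha_1$. Both of its one-sided errors are at most $\alpha_1$.
\end{proof}

\subsection{Uniqueness}

\cite{owen:2025} notes the lack of a rule for trading length against coverage. The
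next result shows that resistance to stretching fixes that tradeoff, even if we only
require it for one distribution and one sample size.

\begin{theorem}\label{thm:unique}
Let $n\ge2$, $0<\alpha<1$ and $F=\dnorm(0,1)$, and let $S$ be a score. Suppose that
no equivariant method with coverage $\alpha$ and finite risk can lower its risk by a
stretch. Then there are $\lambda\ge0$ and a function $\psi$ with
$$
S=\lambda S_\alpha+\psi(m-\mu)
$$
for almost every $(m,h)$.
\end{theorem}
\begin{proof}
See Appendix~\ref{sec:proof:unique}.
\end{proof}

\section{Illustration}\label{sec:illustration}

The examples behind Theorem~\ref{thm:lower} are built to defeat a given score. The
Winkler score also goes wrong, more mildly, in ordinary problems. Suppose that $F$
has a density. The Winkler risk of the intervals~\eqref{eq:ttype} is convex and
differentiable in $(l,r)$, and it is minimized when
\begin{align}\label{eq:sizebias}
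\e\bigl(\hat\sigma(1\{\mu<L\}-\alpha_1)\bigr)
=\e\bigl(\hat\sigma(1\{\mu>U\}-\alpha_1)\bigr)=0.
\end{align}
The score therefore calibrates the miss probabilities after weighting each sample by
$\hat\sigma$.

For Gaussian data this weighting changes the distribution of
$n\hat\sigma^2/\sigma^2$ from $\chi^2_{(n-1)}$ to $\chi^2_{(n)}$. The tuned 95\%
interval is then $\bar x\pm t^{0.975}_{(n)}\hat\sigma/\sqrt n$. Its coverage is
$79.8\%$ for $n=2$, $87.8\%$ for $n=3$ and $93.6\%$ for $n=10$.

For skewed data the weighting also costs second order accuracy. Let $\varphi$ be the
$\dnorm(0,1)$ density, and let $z$ be its $1-\alpha_1$ quantile.

\begin{proposition}\label{prop:winkler}
Let $F$ have a density, a finite fourth moment and skewness $\gamma$. As
$n\to\infty$, an interval of the form~\eqref{eq:ttype} with the smallest Winkler
risk has
$$
p_L=\alpha_1-\frac{\gamma\varphi(z)}{2\sqrt n}+o(n^{-1/2})
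\quad\text{and}\quad
p_U=\alpha_1+\frac{\gamma\varphi(z)}{2\sqrt n}+o(n^{-1/2}).
$$
\end{proposition}
\begin{proof}
Let $T_n=\sqrt n(\bar x-\mu)/\hat\sigma$ and $Y_n=\sqrt n(\hat\sigma/\sigma-1)$.
Then $(T_n,Y_n)$ converges in distribution to a centered Gaussian pair $(T,Y)$ with
$\e(T^2)=1$ and $\e(TY)=\gamma/2$. Also $\e(Y_n^2)$ is bounded, because
$|Y_n|\le\sqrt n|\hat\sigma^2/\sigma^2-1|$. The event $\mu<L$ is $T_n>z_n$ for a
constant $z_n$, and \eqref{eq:sizebias} gives
$$
\sqrt n(p_L-\alpha_1)=-\e\bigl(Y_n(1\{T_n>z_n\}-\alpha_1)\bigr).
$$
The right side is bounded, so $p_L\to\alpha_1$ and $z_n\to z$. By uniform
integrability it converges to $-\e(Y1\{T>z\})=-\gamma\varphi(z)/2$. For $p_U$, the
limiting event is $T<-z$ and the sign is reversed.
\end{proof}

This suggests why the Bayesian bootstrap won in Table 3 of \cite{owen:2025}. Suppose
that the bootstrap weights have skewness $\gamma_v$. A formal Edgeworth calculation,
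of the kind in \cite{hall:mamm:1994}, gives one-sided errors of
$\mp(\gamma_v-1)(z^2-1)\gamma\varphi(z)/(6\sqrt n)$ for the weighted bootstrap $t$.
These match Proposition~\ref{prop:winkler} when
$$
\gamma_v=1+\frac3{z^2-1},
$$
which is about $2.06$ at the 95\% level. The exponential weights of the Bayesian
bootstrap have $\gamma_v=2$, while second order accuracy needs $\gamma_v=1$. This
paragraph is a heuristic reading of that table, and none of our theorems depend on
it.

For the intervals~\eqref{eq:ttype} there is a remedy outside the
class~\eqref{eq:score}. The ratio $W/\hat\sigma$ is the Winkler score of the fixed
interval $[l,r]$ as a prediction of $(\mu-\bar x)/\hat\sigma$. If that variable is
integrable and has no atoms, then the usual property of quantile scores
\citep{gnei:raft:2007} gives $p_L=p_U=\alpha_1$ at the minimum, on any benchmark.
Letting the score see the data thus removes the obstacle in
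Theorem~\ref{thm:lower}(c).

\section{Discussion}\label{sec:discussion}

For scores of the form~\eqref{eq:score} that satisfy~\eqref{eq:growth}, and for
tuning by the adjustments~\eqref{eq:adjust}, we have found the following.
\begin{compactenum}[a)]
\item No nonconstant score keeps both one-sided miss probabilities in a range
$[\eps,\beta]$ with $\eps>0$ and $\beta<1/4$, for all methods and benchmarks.
\item The score $S_\alpha$ makes the two-sided coverage of a tuned continuous method
exact. For $\alpha\ge3/4$ it also has the best possible one-sided guarantee.
\item Any other score that never rewards stretching an exact interval agrees with a
multiple of $S_\alpha$, apart from a term in the error of the midpoint.
\end{compactenum}

\smallskip

A common task for ACIs could therefore rank methods by $S_\alpha$ and report $p_L$
and $p_U$ beside it.

These results have some limits. Theorem~\ref{thm:lower} is a worst case result, and
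it does not say that every score misbehaves on the seven test distributions of
\cite{owen:2025}. It does not cover criteria that are not expected losses. The
winner under $S_\alpha$ from a short list of untuned methods need not be calibrated,
though it pays the penalty~\eqref{eq:regret}. Finally, discrete data can give
intervals of zero or infinite length, and those need a separate convention before a
logarithm can be taken.

\appendix

\section{Proofs}\label{sec:proofs}

\subsection{Technical lemmas}

We first allow the pair $y=(u,w)\in\real\times(0,\infty)$ to have an arbitrary
distribution. An adjustment $g=[l,r]$ sends $y$ to
$$
yg=\Bigl(\frac{u-l}{r-l},\ w(r-l)\Bigr).
$$
The adjustments form a group with identity $[0,1]$. For fixed $y$, the map
$g\mapsto yg$ is a homeomorphism onto $\real\times(0,\infty)$. Adjustments commute
with multiplying $w$ by a constant.

Fix $0<\eps\le\beta<1/4$. A distribution $\pi$ for $y$ is \emph{separated} if it has
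compact support and there are $u_1<u_2$ with $\pi(u\le u_1)>\beta$ and
$\pi(u\ge u_2)>\beta$. For such a $\pi$, let $K(\pi)$ be the set of $[l,r]$ with
$$
\pi(u\le l)\ge\eps,\quad\pi(u<l)\le\beta,\quad
\pi(u\ge r)\ge\eps\quad\text{and}\quad\pi(u>r)\le\beta.
$$
These conditions place $l$ and $r$ in closed bounded intervals of quantiles, with
$l\le u_1<u_2\le r$. So $K(\pi)$ is a nonempty compact set of adjustments.

We call a continuous function $f(u,w)$ \emph{balancing} if
\begin{align}\label{eq:balancing}
\min_{g\in K(\pi)}\e_\pi(f(yg))\le\e_\pi(f(yg'))
\end{align}
for every separated $\pi$ and every adjustment $g'$. This property is preserved by
adding a constant, by multiplying by a positive constant, and by the reflection
$u\to1-u$. Because $K(\pi)$ is compact, it is also preserved by locally uniform
limits. Our goal is to show that only constants are balancing.

For any $f$, define
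$$
D_f(g,w)=f((0,w)g)-f(0,w)+f((1,w)g)-f(1,w).
$$

\begin{lemma}\label{lem:uniform}
Let $f$ be balancing and put $\kappa=(2-\eps)/(2\eps)$. Then for all $y$, $g$ and
$w'>0$,
\begin{align}\label{eq:basic}
D_f(g,w')\ge0\quad\text{and}\quad f(y)-f(yg)\le\kappa D_f(g,w').
\end{align}
There is a continuous function $\omega$ with $\omega([0,1])=0$ and
\begin{align}\label{eq:uniform}
|f(yg)-f(y)|\le\omega(g)\quad\text{for all $y$ and $g$.}
\end{align}
\end{lemma}
\begin{proof}
For $\theta\in\{0,\eps/2\}$, let $\pi$ put mass $\theta$ on $y$ and mass
$(1-\theta)/2>\beta$ on each of $(0,w')$ and $(1,w')$. If $l<0$ then
$\pi(u\le l)\le\theta<\eps$, and if $l>0$ then $\pi(u<l)>\beta$. The same reasoning
applies to $r$, so $K(\pi)=\{[0,1]\}$. Now \eqref{eq:balancing} reads
$$
\theta\bigl(f(y)-f(yg)\bigr)\le\frac{1-\theta}2D_f(g,w'),
$$
and the two values of $\theta$ give~\eqref{eq:basic}. Applying~\eqref{eq:basic} also
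to $yg$ and $g^{-1}$ gives~\eqref{eq:uniform} with
$\omega(g)=\kappa\max(D_f(g,1),D_f(g^{-1},1))$.
\end{proof}

When $f(u,w)=c\log w+G(u)$, the quantity $D_f$ does not depend on $w$. It equals
\begin{align}\label{eq:defd}
D(l,r)=2c\log(r-l)+G\Bigl(\frac{-l}{r-l}\Bigr)+G\Bigl(\frac{1-l}{r-l}\Bigr)-G(0)-G(1).
\end{align}

\begin{lemma}\label{lem:invariant}
No function $f(u,w)=\log w+G(u)$ with $G$ continuous is balancing.
\end{lemma}
\begin{proof}
Suppose that $f$ is balancing. After a reflection and the addition of a constant, we
may assume that $G(1)\le G(0)=0$. Lemma~\ref{lem:uniform} gives $D\ge0$
in~\eqref{eq:defd}, with $c=1$. For $v>0$, the adjustments $[v/(1+v),1]$ and
$[0,1/v]$ then yield
\begin{align}\label{eq:loglower}
G(-v)\ge2\log(1+v)\quad\text{and}\quad G(v)\ge G(1)+2\log v.
\end{align}
Let $\Gamma(t)=G(e^t)$. Equation~\eqref{eq:uniform} with $g=[0,r]$ shows that
$\Gamma$ is uniformly continuous. Hence $k=\liminf_{t\to\infty}\Gamma(t)/t$ is
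finite, and $k\ge2$ by~\eqref{eq:loglower}. Uniform continuity also gives
$G(M+1)-G(M)\to0$ as $M\to\infty$.

Choose $0<p_1<\min(\eps,1-4\beta)$, and put
$$
p_3=\frac{1-p_1}k\le\frac12\quad\text{and}\quad
p_2=\frac{1-p_1-p_3}2\ge\frac{1-p_1}4>\beta.
$$

We claim that there are arbitrarily large $t_0$ with
\begin{align}\label{eq:support}
\Gamma(t)\ge\Gamma(t_0)+k(t-t_0)-p_1|t-t_0|\quad\text{for all $t\ge0$.}
\end{align}
The argument is that of the variational principle of \cite{ekel:1974}. Let
$\Delta(t)=\Gamma(t)-kt$. By the definition of $k$, there is a $c_1$ with
$\Delta(t)\ge-p_1t/4-c_1$ for all $t\ge0$, and there are arbitrarily large $t_1$ with
$\Delta(t_1)\le p_1t_1/4$. The function $\Delta(t)+p_1|t-t_1|$ tends to infinity with
$t$, so it has a minimizer $t_0$ on $[0,\infty)$. The triangle inequality
gives~\eqref{eq:support}. Comparing the values at $t_0$ and $t_1$ gives
$-p_1t_0/4-c_1+p_1(t_1-t_0)\le p_1t_1/4$. Hence $5t_0\ge3t_1-4c_1/p_1$, which proves
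the claim.

Put $M=e^{t_0}$ and take $0<\delta<1<M$. Let $\pi$ have $w=1$ and
$$
u=-1,\ 0,\ \delta,\ M\quad\text{with probabilities}\quad p_1,\ p_2,\ p_2,\ p_3.
$$
Then $\pi$ is separated. Because $p_1<\eps$ and $p_2>\beta$, every member of
$K(\pi)$ is $[0,r]$ for some $r\in[\delta,M]$. Write $Q(l,r)=\e_\pi(f(y[l,r]))$. For
$r\in[\delta,M]$, we use \eqref{eq:loglower}, and \eqref{eq:support} at
$t=t_0-\log r\ge0$, to get
\begin{align*}
Q(0,r)-p_3G(M)
&=\log r+p_1G(-1/r)+p_2G(\delta/r)+p_3\bigl(G(M/r)-G(M)\bigr)\\
&\ge(1-kp_3)\log r+2p_1\log\Bigl(1+\frac1r\Bigr)-\frac{p_1}2|\log r|+p_2G(\delta/r)\\
&\ge\frac{p_1}2\log\Bigl(2+r+\frac1r\Bigr)+p_2G(\delta/r).
\end{align*}
The last step uses $1-kp_3=p_1$ and $|\log r|\le\log(2+r+1/r)$.

Pick $r_0\in(0,1)$ with $(p_1/2)\log(1/r_0)\ge p_1+\max_{[0,1]}|G|$. Next pick
$\delta$ so small that $|G|\le p_1/8$ on $[0,\delta/r_0]$ and $G(1+\delta)\le p_1/8$.
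The last line above is at least $p_1$ when $r\le r_0$, and at least
$p_1(\log2-1/8)$ when $r>r_0$. Therefore
$$
\min_{K(\pi)}Q\ge p_3G(M)+\frac{p_1}2.
$$
Finally take $t_0$ so large that $G(M+1)-G(M)\le p_1/8$. Then
$$
Q(-1,0)=p_2G(1)+p_2G(1+\delta)+p_3G(M+1)\le p_3G(M)+\frac{p_1}4,
$$
which contradicts~\eqref{eq:balancing}.
\end{proof}

\begin{lemma}\label{lem:constant}
Every balancing function is constant.
\end{lemma}
\begin{proof}
Let $f$ be balancing. We average over scales, as in the Hunt--Stein theorem
\citep{lehm:roma:2005}. Put
$$
f_N(u,w)=\frac1N\int_0^N\bigl(f(u,e^tw)-f(0,e^t)\bigr)\rd t.
$$
Multiplying $w$ by $e^t$, for an independent $t$ uniform on $[0,N]$, keeps $\pi$
separated and does not change $K(\pi)$. So $f_N$ is balancing. Each $f_N$
satisfies~\eqref{eq:uniform} with the same $\omega$, and $f_N(0,1)=0$. By the
Arzel\`a--Ascoli theorem, a subsequence converges locally uniformly to a function
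$\bar f$, which is also balancing.

For fixed $(u,w)$,
\begin{align*}
f_N(u,w)-f_N(u,1)&=\frac1N\int_0^{\log w}\bigl(f(u,e^{N+t})-f(u,e^t)\bigr)\rd t\\
&=\frac{f(0,e^N)}N\log w+O\Bigl(\frac1N\Bigr).
\end{align*}
The second line follows from~\eqref{eq:uniform}, because $(u,e^{N+t})=(0,e^N)g$ for
$g=[-ue^t,(1-u)e^t]$, which does not involve $N$. Hence
$\bar f(u,w)=c\log w+G(u)$ for a constant $c$ and a continuous $G$ with $G(0)=0$.

Let $D$ be given by~\eqref{eq:defd} for this $c$ and $G$. Lemma~\ref{lem:uniform},
applied to $\bar f$, gives $D\ge0$. Averaging the second inequality
in~\eqref{eq:basic} over $w'=e^t$ for $0\le t\le N$, and passing to the limit, gives
\begin{align}\label{eq:transfer}
f(y)-f(y[l,r])\le\kappa D(l,r)\quad\text{for all $y$ and $l<r$.}
\end{align}
Averaging over the scale of $y$ shows that \eqref{eq:transfer} also holds with
$\bar f$ in place of $f$.

For $v\in\real$ and $M>0$,
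\begin{align}\label{eq:wide}
0\le D(-vM,(1-v)M)=2c\log M+G(v)+G(v+1/M)-G(1).
\end{align}
Letting $M\to\infty$ shows that $c\ge0$. Lemma~\ref{lem:invariant}, applied to
$\bar f/c$, rules out $c>0$. So $c=0$, and \eqref{eq:wide} gives $2G(v)\ge G(1)$ for
all $v$. Taking $v=0$ and $v=1$ shows that $G(1)=0$, and then $G\ge0$.

Next, \eqref{eq:transfer} for $\bar f$ and the adjustment $[0,M]$ reads
$G(u)-G(u/M)\le\kappa G(1/M)$. Letting $M\to\infty$ gives $G(u)\le0$. Thus $G$ and
$D$ vanish identically. Now \eqref{eq:transfer} says that $f(y)\le f(yg)$ for all $y$
and $g$. Any point can be sent to any other by an adjustment, so $f$ is constant.
\end{proof}

The last lemma lets us pass from a distribution $\pi$ to actual methods.

\begin{lemma}\label{lem:stable}
Let $\pi$ be separated, and let $u_j$ converge in distribution to the first
coordinate of $\pi$. Suppose that $\Pr(u_j<l_j)$ and $\Pr(u_j>r_j)$ lie in
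$[\eps,\beta]$ for all $j$. Then every subsequence of $[l_j,r_j]$ has a further
subsequence that converges to a member of $K(\pi)$.
\end{lemma}
\begin{proof}
Take a further subsequence along which $l_j\to l$ and $r_j\to r$ in
$[-\infty,\infty]$. By the portmanteau theorem, $\pi(u\le l')\ge\eps$ for every
$l'>l$, and $\pi(u<l')\le\beta$ for every $l'<l$. So $l$ is finite, with
$\pi(u\le l)\ge\eps$ and $\pi(u<l)\le\beta$. The same argument applies to $r$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:lower}}\label{sec:proof:lower}

All of our test distributions will have $\mu=0$. In terms of $(u,w)$, the continuous
part of the score is $f_0(u,w)=S_0(-uw,(1-u)w)$. Let $Z\sim\dnorm(0,1)$ and
$\xi_n>0$ be independent, with $n\xi_n^2\sim\chi^2_{(n-1)}$. Define
$$
f(u,w)=\begin{cases}
\e(f_0(u,w\xi_n)),&\text{for parts (a) and (b),}\\
f_0(u,w),&\text{for part (c).}
\end{cases}
$$
By~\eqref{eq:growth} and dominated convergence, $f$ is continuous. The distributions
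of $w^2\xi_n^2$ for $w>0$ form a gamma scale family, which is complete. So $f$ is
constant only if $S_0$ is.

Given a separated $\pi$, we construct below a sequence of problems of the required
type. Problem $j$ consists of a benchmark and a continuous method, with relative
position $u_j$. Let $R_j(g)$ be its risk under $S$ after the adjustment $g$, and let
$R_j^0(g)$ be its risk under $S_0$. The sequence will have two properties:
\begin{compactenum}[\quad(i)]
\item $u_j$ converges in distribution to the first coordinate of $\pi$, and
\item $R_j^0(g)\to\e_\pi(f(yg))$, locally uniformly in $g$.
\end{compactenum}
We first show that these properties suffice.

\smallskip\noindent\emph{No fixed penalties.}
If $\lambda_L=\lambda_U=0$, then $f$ is not constant. By Lemma~\ref{lem:constant}
there are a separated $\pi$ and an adjustment $g'$ that
violate~\eqref{eq:balancing}. By (i), (ii) and Lemma~\ref{lem:stable},
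$$
\liminf_{j\to\infty}\ \inf_{g\text{ balanced}}R_j(g)
\ge\min_{g\in K(\pi)}\e_\pi(f(yg))>\e_\pi(f(yg'))=\lim_{j\to\infty}R_j(g').
$$
So \eqref{eq:fail} holds for all large $j$.

\smallskip\noindent\emph{Some fixed penalty.}
Otherwise let $\pi$ put mass $1/2$ on each of $(0,1)$ and $(1,1)$, so that
$K(\pi)=\{[0,1]\}$. By Lemma~\ref{lem:stable}, the balanced adjustments converge
uniformly to $[0,1]$. Choose $g_j'$ to have $p_L=\eps/2$ if $\lambda_L>0$ and
$p_L=1/3$ if not, with the same rule for $p_U$. This is possible because $u_j$ has no
atoms. These probabilities lie in $(0,1/2)$, so $g_j'\to[0,1]$ too. By (ii), the
value of $R_j^0$ at $g_j'$ differs from its values at the balanced adjustments by
$o(1)$, uniformly. The remaining term $\lambda_Lp_L+\lambda_Up_U$ is smaller at
$g_j'$ by at least $(|\lambda_L|+|\lambda_U|)\min(\eps/2,1/12)>0$. Again
\eqref{eq:fail} holds for all large $j$.

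\smallskip\noindent\emph{Construction for part (a).}
Let $F=\dnorm(0,j^{-2})$. Method $j$ draws $(u,w)\sim\pi$ independently of the data
and returns
$$
[\,\bar x-juw\hat\sigma,\ \bar x+j(1-u)w\hat\sigma\,].
$$
It is equivariant. We may write $\bar x=Z/(j\sqrt n)$ and $j\hat\sigma=\xi_n$. Then
$u_j=u-Z/(j\sqrt n\,w\xi_n)$, which has no atoms and satisfies (i). Also
$$
R_j^0(l,r)=\e\Bigl(S_0\Bigl(\frac Z{j\sqrt n}+w\xi_n(l-u),\
\frac Z{j\sqrt n}+w\xi_n(r-u)\Bigr)\Bigr).
$$
The support of $\pi$ is compact, and $Z$, $\xi_n$ and $\log\xi_n$ have moments of
every order. So (ii) follows from~\eqref{eq:growth} and dominated convergence,
applied to the supremum over a compact set of adjustments.

\smallskip\noindent\emph{Adding a rare component.}
The other two parts use the following estimate. Fix $n$, and fix a method whose
endpoints are $O(|\bar x|+\hat\sigma)$ and whose length lies between two positive
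multiples of $\hat\sigma$. Score it against the target $0$. Now replace the sampling
distribution $\dnorm(\nu,s^2)$ by
\begin{align}\label{eq:contaminate}
(1-\eta)\,\dnorm(\nu,s^2)+\eta\,\dnorm(\nu',s'^2),
\end{align}
where $s'\ge s$, and let $H=2+|\nu'|+s'$. The second component appears in the sample
with probability at most $n\eta$. That bounds the total variation change in the
distribution of the relative position.

Given the components from which the observations came, $|\bar x|+\hat\sigma$ is
$O(H)$ in every $L^p$ norm with $p<\infty$. Also
$\hat\sigma\ge|x_1-x_2|/\sqrt{2n}$, and $x_1-x_2$ has a conditional density bounded
by $1/s$. Hence $|\log\hat\sigma|$ is $O(\log H)$ in the same norms.
By~\eqref{eq:growth} and the Cauchy--Schwarz inequality, the risk under $S_0$ changes
by
\begin{align}\label{eq:change}
O\bigl(\eta H^q(\log H)^{c_0}\bigr),
\end{align}
uniformly over any compact set of adjustments. The implied constant does not depend
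on $\eta$, $\nu'$ or $s'$.

\smallskip\noindent\emph{Construction for part (b).}
Take method $j\ge2$ from part (a). Use~\eqref{eq:contaminate} with $\nu=\nu'=0$,
$s=1/j$ and $s'^2=(1-(1-\eta)s^2)/\eta$. This distribution has mean $0$ and variance
$1$. It has a density, so the method remains continuous. Here $H=O(\eta^{-1/2})$, so
\eqref{eq:change} tends to zero with $\eta$ when $q<2$. Choose $\eta=\eta_j\le1/j$ so
that the risk under $S_0$ changes by at most $1/j$ on the compact set
\begin{align}\label{eq:compact}
\bigl\{[l,r]:|l|\le j,\ |r|\le j,\ r-l\ge1/j\bigr\}.
\end{align}
Then (i) and (ii) continue to hold.

\smallskip\noindent\emph{Construction for part (c).}
Here $j=n$, and the method is $[\bar x,\bar x+\hat\sigma]$, whose adjustments are the
intervals~\eqref{eq:ttype}. Let $\pi_n$ be finitely supported distributions on the
support of $\pi$ that converge weakly to $\pi$. For each atom $(u,w)$ of $\pi_n$,
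include $\dnorm(-uw,w^2)$ in the benchmark, with that atom's probability as its
weight. For now, score against the target $0$. With $(u,w)\sim\pi_n$, the relative
position of $0$ is $(u-Z/\sqrt n)/\xi_n$, and the risk under $S_0$ is
$$
\e\Bigl(S_0\Bigl(w\Bigl(\frac Z{\sqrt n}+l\xi_n-u\Bigr),\
w\Bigl(\frac Z{\sqrt n}+r\xi_n-u\Bigr)\Bigr)\Bigr).
$$
As $n\to\infty$, $\xi_n\to1$ in probability, and every moment of $\xi_n$ and of
$|\log\xi_n|$ stays bounded. So (i) holds, and (ii) follows from~\eqref{eq:growth},
uniform integrability, and the uniform continuity of $S_0$ on compact sets.

It remains to make $0$ the true mean. Replace each member of the benchmark
by~\eqref{eq:contaminate}, with $\nu=-uw$, $s=s'=w$ and $\nu'=-(1-\eta)\nu/\eta$.
Each member then has mean $0$ and a density, so the method is continuous. Now
$H=O(1/\eta)$, so for fixed $n$ the bound~\eqref{eq:change} tends to zero with $\eta$
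when $q<1$. Choose $\eta=\eta_n\le n^{-2}$ so that the risk under $S_0$ changes by at
most $1/n$ on the set~\eqref{eq:compact}. Then (i) and (ii) hold, which completes the
proof.

\subsection{Proof of Theorem~\ref{thm:unique}}\label{sec:proof:unique}

For $(a,t)\in\real^2$, consider the method with $m=\bar x+a\hat\sigma$ and
$h=e^t\hat\sigma$. Here $\mu=0$, and on $h>0$ the density of $(m,h)$ is proportional
to
$$
h^{n-2}e^{-nm^2/2}\exp\Bigl(n\theta_1mh-\frac n2\theta_2h^2\Bigr),
\quad\text{where}\quad\theta_1=ae^{-t},\quad\theta_2=(1+a^2)e^{-2t}.
$$
This is an exponential family whose parameters fill the open set
$\theta_2>\theta_1^2$. Its sufficient statistic $(mh,h^2)$ determines $(m,h)$. We use
two standard facts about such a family \citep[Theorems 2.7.1 and
4.3.1]{lehm:roma:2005}. The expectation of a function that is integrable for all the
parameters is smooth in them. If that expectation is always zero, then the function
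is zero almost everywhere. Integrability holds here by~\eqref{eq:growth}.

Let $\rho(a,t)$ be the risk of this method under $S$, and let
$\rho'=\partial\rho/\partial t$. Let $V(a,t)$ be its coverage minus $\alpha$. For each
$a$, the function $V(a,\cdot)$ increases continuously and strictly from $-\alpha$ to
$1-\alpha$.

The next step is a version of Osband's principle \citep{fiss:zieg:2016}. If
$V(a,t)=0$, then $\rho'(a,t)=0$ by hypothesis. If $V(a_1,t_1)>0>V(a_2,t_2)$, then
choose at random between these two methods, with the probabilities that make the
mean of $V$ zero. The resulting method is equivariant and has coverage $\alpha$. By
hypothesis the mean of $\rho'$ is also zero, so
$$
\frac{\rho'(a_1,t_1)}{V(a_1,t_1)}=\frac{\rho'(a_2,t_2)}{V(a_2,t_2)}.
$$
Hence $\rho'=\lambda V/(1-\alpha)$ everywhere, for one constant $\lambda$. The zero
of $V(a,\cdot)$ must minimize $\rho(a,\cdot)$, so $\lambda\ge0$.

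Let $T(m,h)=S-\lambda S_\alpha$. By~\eqref{eq:regret}, the risk of method $(a,t)$
under $T$ does not depend on $t$. For each $s\in\real$, the function
$T(m,e^sh)-T(m,h)$ therefore has mean zero under every $(a,t)$, and so it is zero
almost everywhere. By Fubini's theorem, for almost every $m$ the function
$T(m,\cdot)$ equals a constant $\psi(m)$ almost everywhere. This is the claimed form.

\end{document}
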